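\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\tilde}{\widetilde}
\newcommand{\CONGEST}{\mathsf{CONGEST}}
\newcommand{\MWC}{\mathsf{MWC}}
\newcommand{\apxMWC}{\mathsf{Apx}\text{-}\mathsf{MWC}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\anc}{\operatorname{anc}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{conjecture}[lemma]{Conjecture}

\title{Minor Density and the Complexity of\\ Distributed Minimum Weight Cycle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the round complexity of \emph{Minimum Weight Cycle} ($\MWC$) in the $\CONGEST$ model depends on the density of the minors of the network. Consider an undirected network with $n$ nodes, unweighted diameter $D$, polynomially bounded positive integer weights, and minor density at most a given number $\delta$. For every fixed integer $k\ge1$, we give a randomized $k$-approximation algorithm that takes
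\[
\tilde O\left(\sqrt n\,\delta^{\frac1{k+1}}+\delta^2+D\right)
\]
rounds. For $k=1$ the algorithm is exact.

For all $\delta$ between a constant and $n^{\frac{k+1}{4k+2}}$, we prove a matching lower bound, which holds even for $(k+1-\epsilon)$-approximation with constant $\epsilon>0$. It is unconditional for $k\in\{1,2,3,5\}$ and assumes the Erd\H{o}s girth conjecture otherwise. In particular, exact $\MWC$ has complexity $\tilde\Theta(\sqrt{\delta n}+D)$ for $\delta$ between a constant and $n^{1/3}$. At the upper end of its range, our bound equals the $\tilde\Omega(n^{\frac{k+1}{2k+1}}+D)$ lower bound known for general networks.

We also solve exact $\MWC$ with high probability in $\tilde O(\delta^3D)$ rounds, which is $\tilde O(D)$ in every family that excludes a fixed minor, and in parallel with $\tilde O(\delta^2m)$ work and $\tilde O(1)$ depth, where $m$ is the number of edges.
\end{abstract}

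\newpage
{\small\tableofcontents}
\newpage

\section{Introduction}

This paper is about the \emph{Minimum Weight Cycle} ($\MWC$) problem in the $\CONGEST$ model~\cite{Pel00}. The network is a connected simple graph $G=(V,E)$ with $n$ nodes, $m$ edges, and unweighted diameter $D$. In each synchronous round, every edge carries $O(\log n)$ bits in each direction. All our graphs are undirected, and the edge weights $w(e)$ are positive integers of size at most $w_{\max}\in n^{O(1)}$. A tilde on an asymptotic bound hides polylogarithmic factors in $n$.

Let $\OPT$ be the least weight of a cycle of $G$. In the $c$-$\apxMWC$ problem, the nodes must mark the edges of a cycle of weight at most $c\cdot\OPT$, and all of them must learn its weight. The case $c=1$ is \emph{exact} $\MWC$. This output convention forces $\Omega(D)$ rounds already on a cycle with a long pendant path.

Minimum spanning tree, minimum cut, and $(1+\epsilon)$-approximate single-source shortest paths all take $\tilde O(\sqrt n+D)$ rounds. The $\MWC$ problem is polynomially harder, and the instances that prove this become dense graphs when suitable paths are contracted. This suggests measuring the problem by the following parameter.

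\begin{definition}[Minor density]
The minor density $\delta(G)$ is the maximum of $|E(H)|/|V(H)|$ over all simple minors $H$ of $G$.
\end{definition}

Planar graphs have $\delta(G)<3$, and $K_r$-minor-free graphs have $\delta(G)\in O(r\sqrt{\log r})$~\cite{Kos84,Tho84}. Throughout, the nodes are given an integer $\delta$ with $\delta(G)\le\delta\le n$.

\subsection{Prior Work}

\paragraph{General networks.}
Exact $\MWC$ can be solved in $\tilde O(n)$ rounds through all-pairs shortest paths~\cite{BN19,MR24}. Manoharan and Ramachandran~\cite{MR24} showed that every constant ratio below $2$ needs $\tilde\Omega(n)$ rounds, and that ratio $2+\epsilon$ is achievable in $\tilde O(n^{2/3}+D)$ rounds.

Chang, Chen, Dey, Jiang, Mishra, Nguyen, and Yang~\cite{CCD26} solved $(k+1)$-$\apxMWC$ in $\tilde O(n^{\frac{k+1}{2k+1}}+n^{1/k}+D)$ rounds for every real $k\ge1$. For integer $k$, they and, independently, Chechik, Lifshitz, and Mukhtar~\cite{CLM26} proved that ratio $k+1-\epsilon$ needs $\tilde\Omega(n^{\frac{k+1}{2k+1}})$ rounds under the Erd\H{o}s girth conjecture.

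\paragraph{Restricted networks.}
Izumi, Kitamura, Naruse, and Schwartzman~\cite{IKNS22} compute $\OPT$ in $\tilde O(t^2D+t^5)$ rounds in networks of treewidth $t$. Abd-Elhaleem, Dory, Parter, and Weimann~\cite{ADPW25} do so in $\tilde O(D)$ rounds in planar networks, by finding a minimum cut in the dual. A minor-free network need not have small treewidth or a dual. To our knowledge, no exact algorithm faster than $\tilde O(n)$ was known for general minor-free networks.

These results say little about what lies between the planar case and the worst case. We ask two questions.
\begin{description}
\item[(Q1)] Are dense minors the only reason that $\MWC$ needs more than $\tilde O(\sqrt n+D)$ rounds?
\item[(Q2)] If so, how large is the overhead as a function of $\delta$ and the approximation ratio?
\end{description}

\subsection{Our Contributions}

The answer to (Q1) is yes. For (Q2), we determine the overhead up to the density at which it reaches the general lower bound of~\cite{CCD26,CLM26}, under the same conjecture. In all statements, $k$ is a fixed integer and hidden constants may depend on it. \emph{With high probability} means with probability $1-n^{-c}$ for any desired constant $c$.

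\paragraph{Upper bound.}
Our main algorithm covers exact and approximate $\MWC$ together.

\begin{theorem}[Upper bound]\label{thm:ub}
For every integer $k\ge1$, the $k$-$\apxMWC$ problem in undirected weighted graphs of minor density at most $\delta$ can be solved with high probability in
\[
\tilde O\left(\sqrt n\,\delta^{\frac1{k+1}}+\delta^2+D\right)
\]
rounds in the $\CONGEST$ model. If $\delta\le n^{\frac{k+1}{4k+2}}$, the term $\delta^2$ is dominated by the first term.
\end{theorem}

Thus exact $\MWC$ takes $\tilde O(n^{1-\Omega(1)}+D)$ rounds whenever $\delta\le n^{1/2-\Omega(1)}$.

\paragraph{Lower bound.}
We use the same hypothesis as~\cite{CCD26}. It is known to hold for $k\in\{1,2,3,5\}$~\cite{Ben66,Wen91}; for $k=1$ it is witnessed by complete bipartite graphs.

\begin{conjecture}[Erd\H{o}s girth conjecture for $k$~\cite{Erd64}]\label{conj}
There is a constant $c\in(0,1]$ such that, for every $\gamma\ge1$, some bipartite graph with $\gamma$ nodes on each side has at least $c\gamma^{1+1/k}$ edges and no cycle with at most $2k$ edges.
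\end{conjecture}

\begin{theorem}[Lower bound]\label{thm:lb}
Let $k\ge1$ be an integer for which Conjecture~\ref{conj} holds. There is a constant $\delta_0$ with the following property. Let $\delta_0\le\delta\le n^{\frac{k+1}{4k+2}}$ and $n^{-O(1)}\le\epsilon\le1$. Every $\CONGEST$ algorithm that solves $(k+1-\epsilon)$-$\apxMWC$ with probability at least $2/3$ in undirected weighted graphs of minor density at most $\delta$ needs
\[
\Omega\left(\sqrt n\,\delta^{\frac1{k+1}}/\log n\right)
\]
rounds, even when $D\in O\big(\sqrt n/\delta^{\frac1{k+1}}\big)$.
\end{theorem}

Under these hypotheses, every constant ratio in $[k,k+1)$ therefore has complexity
\[
\tilde\Theta\left(\sqrt n\,\delta^{\frac1{k+1}}+D\right).
\]
As usual, this means that neither term can be improved beyond polylogarithmic factors in a bound of this form. Networks in which both $\delta$ and $D$ are small admit faster algorithms; see Theorem~\ref{thm:minorfree}.

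The exponent $\frac{k+1}{2k+1}$ of~\cite{CCD26} appears here in two ways. First, at $\delta=n^{\frac{k+1}{4k+2}}$ our first term equals $n^{\frac{k+1}{2k+1}}$. For $k\ge2$ and ratio $k+1-1/\log n$, the algorithm of~\cite{CCD26} achieves this bound on all networks, so denser minors cause no further slowdown at that ratio. Second, for every \emph{real} $\kappa\ge1$, exact $\MWC$ with $\delta=\lfloor n^{\frac1{2\kappa+1}}\rfloor$ has complexity $\tilde\Theta(n^{\frac{\kappa+1}{2\kappa+1}}+D)$. So every exponent in $(1/2,2/3]$ is the tight exponent of exact $\MWC$ at some minor density, with no conjecture needed.

\paragraph{Technical contribution.}
Our main tool is a procedure that deletes $\tilde O(\delta^2)$ nodes from a low-diameter cluster so that every remaining low-diameter part has at most half the size. It uses polylogarithmically many sequential steps, whatever the value of $\delta$. It works by counting walks, and we show that it can fail to make progress only if $G$ has a dense minor. The proof applies to an auxiliary graph that is not itself a minor of $G$, and in which a minimum weight cycle has only $O(\log n)$ edges. This lets us obtain exact answers without a general exact shortest-path algorithm.

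\paragraph{Further application 1: minor-free networks.}
Combining this procedure with low-congestion shortcuts~\cite{GH21} removes the polynomial dependence on $n$.

\begin{theorem}[Networks without dense minors]\label{thm:minorfree}
Exact $\MWC$ in undirected weighted graphs of minor density at most $\delta$ can be solved with high probability in $\tilde O(\delta^3D)$ rounds in the $\CONGEST$ model. In particular, $\tilde O(D)$ rounds suffice in every graph family that excludes a fixed minor.
\end{theorem}

This extends the planar bound of~\cite{ADPW25} without using an embedding or the graph minor structure theorem.

\paragraph{Further application 2: parallel computation.}
Since the procedure has few sequential steps, it also has low depth.

\begin{theorem}[Parallel computation]\label{thm:par}
Exact $\MWC$ in undirected weighted graphs of minor density at most $\delta$ can be solved with high probability using $\tilde O(\delta^2m)$ work and $\tilde O(1)$ depth.
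\end{theorem}

\subsection{Additional Related Work}

Several of our ingredients come from earlier work. From~\cite{CCD26} we take the random parity bits, the split into short-hop and long-hop cycles (also used in~\cite{MR24}), and the idea of patching one segment between skeleton nodes. Keeping edges with probability exponentially small in their weight is the \emph{random filtering} of Yablon~\cite{Yab26}, whose analysis builds on Subramanian's cycle counting~\cite{Sub95}. Yablon uses it to estimate $\OPT$, while we use the forest that it leaves behind. The Voronoi links of Section~\ref{sec:long} follow Mehlhorn's Steiner tree algorithm~\cite{Meh88}.

The closest precursor of Section~\ref{sec:hubs} is due to Dou, G\"otte, Hillebrandt, Scheideler, and Werthmann~\cite{DGH24}. They sample paths to build \emph{weak separators}, whose removal makes all balls small, and use them to construct low-diameter decompositions. Their bounds depend on the size of shortest-path separators, whereas we need a quadratic dependence on $\delta$ and a number of steps independent of $\delta$. Such sets are also related to the separators of Plotkin, Rao, and Smith~\cite{PRS94}. Turning a low-congestion routing into a minor goes back to Biswal, Lee, and Rao~\cite{BLR10}. The twice-subdivided clique that we use for this comes from Korhonen and Lokshtanov~\cite{KL24}; see also~\cite{BKL25}.

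Our lower bound adapts the two-copy construction of~\cite{CCD26,CLM26} and the simulation argument of Das Sarma et al.~\cite{DHK12}. Its row-and-column layout resembles the shortcut lower bound of Ghaffari and Haeupler~\cite{GH21}.

\section{Technical Overview}

\subsection{The Tradeoff Behind the Bounds}

In~\cite{CCD26}, the round complexity comes from balancing $n/\alpha$ against $\alpha^{1+1/k}$. The first term is the length of $\alpha$ disjoint paths. The second is the number of edges that can join these paths without closing a cycle through at most $2k$ of them.

Contracting the paths turns those edges into a minor. By a theorem of K\"uhn and Osthus~\cite{KO03}, a minor on $\alpha$ nodes with no cycle of at most $2k$ edges has only $O(\alpha\delta^{2/(k+1)})$ edges. The balance therefore becomes
\[
\min_\alpha\left\{\frac n\alpha+\alpha\,\delta^{\frac2{k+1}}\right\}\in\Theta\left(\sqrt n\,\delta^{\frac1{k+1}}\right).
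\]
Let $h$ denote this value, and fix a minimum weight cycle $C^\star$. We use different algorithms according to whether $C^\star$ has at most $h$ edges.

\subsection{Short-Hop Cycles}

Random filtering gives a forest of depth $\tilde O(h)$ that misses only $O(\log n)$ edges of $C^\star$. We join each node to its ancestors in a centroid decomposition of this forest. In the resulting graph $G^+$, the cycle $C^\star$ becomes a closed walk with $O(\log n)$ edges and the same weight. It can then be found by a short Bellman--Ford search from any of its nodes.

We cannot afford to search from every node. Instead, we partition $G^+$ into low-diameter pieces, choose $\tilde O(\delta^2)$ \emph{hubs} in each piece, search from the hubs, delete them, and recurse. The pieces halve at each level. So if the closed walk is never cut by a partition, one of its nodes eventually becomes a hub. Pipelining along the forest gives an exact algorithm with $\tilde O(\delta^2+h+\sqrt n+D)$ rounds.

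\subsection{Long-Hop Cycles}

We sample $\tilde O(n/h)$ skeleton nodes and grow a Voronoi tree around each. Every other edge joins two trees, or a tree to itself, and its cost bounds the weight of the root-to-root walk through it. We broadcast the $\tilde O(h)$ cheapest such edges.

If one of cost at most $\OPT/2$ is left out, then the broadcast edges are so many and so cheap that they close a cycle of weight at most $k\cdot\OPT$. Otherwise, the broadcast describes all of $C^\star$ except its heaviest segment, which we find by a search in $G^+$.

\subsection{Lower Bound}

Both the encoding graph and the overlay tree in the instances of~\cite{CCD26} create dense minors. We replace the former by many disjoint high-girth graphs with $\Theta(\delta^2)$ edges each, and the latter by a few columns. The network becomes a chain of blocks, each a forest plus $O(\delta^2)$ edges, with $O(\delta)$ edges between consecutive blocks. Such a chain has minor density $O(\delta)$.

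\section{Preliminaries}

We assume that $n$ is sufficiently large, that the nodes have unique $O(\log n)$-bit identifiers and know $n$ and $w_{\max}$, and that $G$ has a cycle. Computing $n$ and $w_{\max}$ and testing whether $m\ge n$ take $O(D)$ rounds. We fix a minimum weight cycle $C^\star$ and write $\Lambda=\lfloor\log_2n\rfloor+1$.

\paragraph{High girth and minors.}
K\"uhn and Osthus~\cite{KO03} proved that, for every odd $g\ge5$, every graph of minimum degree at least $r\ge3$ whose cycles all have at least $g$ edges has a minor of minimum degree $\Omega_g(r^{(g+1)/4})$. We use this as follows.

\begin{proposition}[Density of high-girth graphs]\label{prop:ko}
For every integer $k\ge1$, there is a constant $c_k\ge1$ such that the following holds for all $\delta\ge1$. A simple $N$-node graph of minor density at most $\delta$ with no cycle of at most $2k$ edges has at most $c_k\delta^{2/(k+1)}N$ edges.
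\end{proposition}

\begin{proof}
For $k=1$ this is the definition of minor density. Let $k\ge2$. A graph with at least $rN$ edges has a subgraph of minimum degree at least $r$. If $r\ge3$, the theorem with $g=2k+1$ gives $\delta\in\Omega(r^{(k+1)/2})$.
\end{proof}

\paragraph{Operations on forests.}
By a \emph{forest operation} we mean computing a spanning forest of a given subgraph of $G$, or performing one of the following tasks simultaneously in all trees of a given forest in $G$:
\begin{itemize}
\item rooting each tree at a specified node;
\item telling all nodes of each tree the sum or minimum of their $\tilde O(1)$-bit values;
\item computing at each node the sum of such values over its subtree, or over its path to the root.
\end{itemize}
These tasks reduce to polylogarithmically many part-wise aggregations~\cite{GZ22}, whose cost is bounded in~\cite{GH16,GH21}. Their parallel versions are classical~\cite{TV85}.

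\begin{proposition}[Forest operations~\cite{GH16,GH21,GZ22,TV85}]\label{prop:forest}
A forest operation can be performed with high probability in $\tilde O(\min\{\sqrt n+D,\ \delta D\})$ rounds, or with $\tilde O(m)$ work and $\tilde O(1)$ depth.
\end{proposition}

We also use pipelining on a BFS tree~\cite{Pel00}: the $M$ smallest of any collection of $O(\log n)$-bit items held by the nodes can be made known to all nodes in $O(M+D)$ rounds.

\paragraph{Parity.}
Following~\cite{CCD26}, we give each edge of $G$ an independent uniform bit. The \emph{parity} of a walk is the sum modulo two of the bits it traverses, counted with multiplicity. A fixed cycle is odd with probability $1/2$. Conversely, the edges of an odd closed walk contain a cycle, since a closed walk in a forest traverses every edge an even number of times. In particular, every odd closed walk has weight at least $\OPT$.

\section{Shortening Cycles via Random Forests}\label{sec:forest}

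In this section, we construct the graph $G^+$. Section~\ref{sec:centroid} defines it for any forest, Section~\ref{sec:filter} chooses the forest, and Section~\ref{sec:steps} explains how to compute in $G^+$.

\subsection{Centroid Edges}\label{sec:centroid}

Let $F$ be a forest in $G$ with node set $V$. Its \emph{centroid decomposition} removes from each tree a node that leaves components of at most half the size, and recurses on the components. There are at most $\Lambda$ levels, and the trees on one level are node-disjoint. Each node $c$ is removed from exactly one tree, which we call $T_c$. Put $\anc(v)=\{c:v\in T_c\}$. We need three properties.
\begin{description}
\item[(C1)] For every $v$, we have $v\in T_v$ and $|\anc(v)|\le\Lambda$. If $c\in\anc(v)$, then $T_v\subseteq T_c$.
\item[(C2)] If $T_u$ and $T_v$ intersect, then $u\in\anc(v)$ or $v\in\anc(u)$.
\item[(C3)] A path of $F$ with endpoints $u,v$ contains a node of $\anc(u)\cap\anc(v)$.
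\end{description}
The first two hold because the trees $T_c$ are nested or disjoint. For the third, take the first node of the path to be removed.

For each $v$ and each $c\in\anc(v)\setminus\{v\}$, the \emph{centroid edge} $\{v,c\}$ has the weight and parity of the $v$-$c$ path in $F$. Let $G^+$ be the multigraph formed by $G$ and all centroid edges. Each walk in $G^+$ expands into a walk in $G$ with the same endpoints, weight, and parity. By (C3), each path of $F$ is the expansion of a walk with at most two centroid edges.

Centroids can be found from subtree sizes. Hence $\tilde O(1)$ forest operations let each node $v$ learn, for every $c\in\anc(v)$, the identifier of $c$, its own parent in $T_c$ rooted at $c$, and the weight, parity, and number of edges of its path to $c$.

\begin{lemma}[Recovering a cycle]\label{lem:recover}
Suppose all nodes know an odd closed walk made of edges of $G$ and centroid edges of at most two forests. Then $\tilde O(1)$ forest operations output a cycle of $G$ whose weight is at most that of the walk.
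\end{lemma}

\begin{proof}
We first mark the edges of the expansion. For each centroid edge $\{v,c\}$ of the walk, place the value $1$ at $v$ in $T_c$, and mark every edge of $T_c$ whose lower subtree has positive sum. This takes one subtree-sum operation per level.

The marked subgraph contains a cycle, and its total weight is at most that of the walk. Compute a spanning forest of it and choose a marked edge $\{u,v\}$ outside this forest. Root the tree at $u$, and find the path to $v$ by another subtree sum. This path and $\{u,v\}$ form the output cycle. Its weight is one global sum.
\end{proof}

\subsection{Random Filtering}\label{sec:filter}

Given $d\ge1$ and $1\le h\le n$, set $\lambda=40\ln n/d$ and keep each edge $e$ independently with probability
\[
\exp\left(-\lambda w(e)-1/h\right).
\]
Let $F$ consist of $V$ and the kept edges. Put $\ell=\lceil750\ln n\rceil+2$.

\begin{lemma}[Few hops in $G^+$]\label{lem:filter}
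Suppose $\OPT\le d\le2\OPT$. Let $P$ be either $C^\star$ or a fixed subpath of it, and suppose $P$ has at most $h$ edges. With probability $1-O(n^{-3})$:
\begin{enumerate}
\item $F$ is a forest whose paths have at most $5h\ln n$ edges; and
\item $P$ is the expansion of a walk in $G^+$ with at most $\ell$ edges.
\end{enumerate}
\end{lemma}

\begin{proof}
View the sampling as two independent filters, with keeping probabilities $e^{-\lambda w(e)}$ and $e^{-1/h}$.

Two distinct paths with the same endpoints contain a cycle, so each pair of nodes is joined by at most one path of weight below $\OPT/2$. Let $\mathcal P$ consist of the paths with weight in $[\OPT/4,\OPT/2)$ and the single edges with weight at least $\OPT/4$. Then $|\mathcal P|\le n^2$. Every cycle contains a member of $\mathcal P$: if all its edges are lighter than $\OPT/4$, take a minimal subpath of weight at least $\OPT/4$.

Each member of $\mathcal P$ passes the first filter with probability at most $e^{-\lambda\OPT/4}\le n^{-5}$. So the first filter leaves a forest, except with probability $n^{-3}$. This forest has at most $n^2$ paths. One with more than $5h\ln n$ edges passes the second filter with probability at most $n^{-5}$. This proves the first item.

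The expected number of dropped edges of $P$ is at most $\lambda w(P)+1\le41\ln n$. By a Chernoff bound, their number $j$ is at most $250\ln n$, except with probability $2^{-250\ln n}$. The rest of $P$ consists of at most $j+1$ paths of $F$. Replacing each by at most two centroid edges gives a walk with at most $3j+2\le\ell$ edges.
\end{proof}

\paragraph{Trials.}
Our algorithms run $\Theta(\log n)$ independent \emph{trials} for each power of two $d\le2nw_{\max}$. A trial draws fresh parity bits and a fresh $F$. It aborts if $F$ has a cycle, or if some centroid edge expands into more than $5h\ln n$ edges. Both conditions can be tested with $\tilde O(1)$ forest operations.

A trial that does not abort produces \emph{candidates}, which are closed walks that are odd for its own bits. At the end, we apply Lemma~\ref{lem:recover} to the lightest candidate of all trials. Wrong values of $d$ do no harm. So, to obtain ratio $k$ with high probability, it suffices to show that a trial with $\OPT\le d\le2\OPT$ produces a candidate of weight at most $k\cdot\OPT$ with constant probability.

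\subsection{Computing in \texorpdfstring{$G^+$}{G+}}\label{sec:steps}

\begin{definition}[Step]
In a step of width $K$, each node has a state of $\tilde O(K)$ bits. Each edge of $G^+$ uses its own data and the states of its endpoints to form, for each endpoint, a list of $K$ numbers of $\tilde O(1)$ bits. Each node learns the coordinatewise sum or minimum of the lists formed for it.
\end{definition}

In all our steps, the local computation at a node or an edge takes $\tilde O(K)$ work and $\tilde O(1)$ depth.

\begin{lemma}[Cost of a step]\label{lem:step}
In a trial that has not aborted, a step of width $K$ can be performed in $\tilde O(K+h)$ rounds, in $\tilde O(K\delta D)$ rounds, or with $\tilde O(Km)$ work and $\tilde O(1)$ depth.
\end{lemma}

\begin{proof}
The endpoints of each edge of $G$ exchange their states in $\tilde O(K)$ rounds. We treat the centroid edges one level at a time. Each centroid $c$ broadcasts its state in $T_c$. Each other node $v\in T_c$ then computes both lists of the edge $\{v,c\}$, and the lists meant for $c$ are aggregated in $T_c$.

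The trees of one level are disjoint and have depth $\tilde O(h)$, so pipelining gives the first bound. Using $\tilde O(K)$ forest operations instead gives the second. The third holds because $G^+$ has at most $m+n\Lambda$ edges.
\end{proof}

A \emph{search} from a node $z$ computes, for every node $v$ and each parity, the lightest $z$-$v$ walk of that parity with at most $\ell$ edges. This is the Bellman--Ford algorithm with two values per node. Thus $K$ searches, indexed by $1,\dots,K$, take $\ell$ steps of width $2K$. We append the name of the last edge to each value and store the values of all iterations. Any one computed walk can then be traced back and announced to all nodes with $\ell$ global broadcasts.

\section{Capturing Cycles via Hubs}\label{sec:hubs}

In this section, we find $C^\star$ exactly when it has at most $h$ edges. Section~\ref{sec:select} selects the hubs of a piece, and Section~\ref{sec:minor} shows that deleting them makes progress. Section~\ref{sec:short} gives the recursion, and Section~\ref{sec:conseq} derives Theorems~\ref{thm:minorfree} and~\ref{thm:par}. Distances and diameters in this section count edges of $G^+$ and ignore weights.

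\subsection{Selecting Hubs by Counting Walks}\label{sec:select}

Let $R\in\tilde O(1)$ be a positive integer, fixed in Section~\ref{sec:short}. A \emph{piece} is a nonempty set $X\subseteq V$ such that $G^+[X]$ has diameter at most $R$. Set
\[
q=4\delta+2,\qquad \tau=\frac1{80\Lambda(R+1)^2q^2},\qquad p=\lceil100R\ln(2n)\rceil.
\]

For $Y\subseteq X$, add a loop at each node of $G^+[Y]$. A \emph{route} in $Y$ is a walk with exactly $R$ edges in this multigraph. Let $A_Y(u,v)$ be the number of routes from $u$ to $v$, which is zero unless $u,v\in Y$. It is positive exactly when $u$ and $v$ are at distance at most $R$ in $G^+[Y]$. Each node has fewer than $2n$ incident edges, so $A_Y(u,v)\le(2n)^R$.

Let $\phi_Y(u,v,x)$ be the expected fraction of the $R+1$ positions that $x$ occupies on a uniformly random route from $u$ to $v$ in $Y$. It is zero if there is no such route. Thus $\sum_x\phi_Y(u,v,x)\le1$. The \emph{load} of $x$ is
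\[
\phi_Y(x)=\frac1{|X|^2}\sum_{u,v\in X}\phi_Y(u,v,x).
\]

\paragraph{The procedure.}
Start with $Y_0=X$, and let $K\in\Theta(\tau^{-1}\log n)$ with a sufficiently large constant. For $t=0,\dots,p-1$, run the following phase.
\begin{enumerate}
\item Sample $K$ independent uniform pairs $(u_j,v_j)\in X^2$.
\item For each $x\in Y_t$, round each $\phi_{Y_t}(u_j,v_j,x)$ down to a multiple of $\tau/4$, and average over $j$.
\item Obtain $Y_{t+1}$ by deleting all nodes whose average is at least $\tau/4$.
\end{enumerate}
The \emph{hubs} of $X$ are the nodes of $Z(X)=X\setminus Y_p$.

\begin{lemma}[Number and cost of hubs]\label{lem:select}
We always have $|Z(X)|\le4p/\tau\in\tilde O(\delta^2)$. With high probability,
\begin{equation}\label{eq:load}
\phi_{Y_t}(x)<\tau\qquad\text{for all }t<p\text{ and all }x\in Y_{t+1}.
\end{equation}
For any family of disjoint pieces, $\tilde O(1)$ steps of width $\tilde O(\delta^2)$ suffice, with high probability, to select the hubs of every piece $X$ and to search from each of them within $G^+[X]$.
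\end{lemma}

\begin{proof}
The averages in one phase sum to at most $1$, so at most $4/\tau$ nodes are deleted. Suppose $\phi_{Y_t}(x)\ge\tau$. By a Chernoff bound, the unrounded average at $x$ is at least $\tau/2$, except with probability $e^{-K\tau/8}$. The rounded average is then at least $\tau/4$, and $x$ is deleted. A union bound gives~\eqref{eq:load}.

For the implementation, each state includes the name of the node's piece, so edges between pieces can be ignored. In $R$ steps, all nodes of a piece can learn the coordinatewise minimum of their lists; deleted nodes take part in this. Uniform nodes of $X$ are sampled by taking minima of random $O(\log n)$-bit priorities, which are distinct with high probability.

For a sampled pair $(u_j,v_j)$, let $a_i(x)$ and $b_i(x)$ count the $i$-edge walks to $x$ from $u_j$ and from $v_j$ in $G^+[Y_t]$ with loops. For $i\le R$, these numbers have $O(R\log n)$ bits and are computed in $R$ summation steps. The value $a_R(v_j)=A_{Y_t}(u_j,v_j)$ is then sent to the whole piece. If it is positive, then
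\[
\phi_{Y_t}(u_j,v_j,x)=\frac{\sum_{i=0}^Ra_i(x)\,b_{R-i}(x)}{(R+1)\,a_R(v_j)},
\]
which $x$ evaluates locally. All $K$ pairs are handled together with width $O(K)$.

Finally, sample $\Theta((p/\tau)\log n)$ uniform hubs in each piece, and let the $j$th sample be the source of the $j$th search in that piece. With high probability, every hub is sampled.
\end{proof}

\subsection{Slow Progress Yields a Dense Minor}\label{sec:minor}

\begin{proposition}[Hubs halve the pieces]\label{prop:halve}
If~\eqref{eq:load} holds, then every piece $B\subseteq X\setminus Z(X)$ has $|B|\le|X|/2$.
\end{proposition}

\begin{proof}
Suppose $|B|>|X|/2$. The sets $Y_0,\dots,Y_p$ and $B$ are now fixed, and all randomness below belongs to the proof only. We construct a minor of $G$ of density greater than $\delta$.

\paragraph{A phase that destroys few routes.}
For all $u,v\in B$,
\[
1\le A_{Y_p}(u,v)\le\dots\le A_{Y_0}(u,v)\le(2n)^R.
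\]
Since $1-z\le\ln(1/z)$ for $z>0$,
\[
\sum_{t=0}^{p-1}\left(1-\frac{A_{Y_{t+1}}(u,v)}{A_{Y_t}(u,v)}\right)\le R\ln(2n)\le\frac p{100}.
\]
Hence there is a phase $t$ whose summand has average at most $1/100$ over $(u,v)\in B^2$. Fix this $t$.

Let $W$ be a uniformly random route in $Y_t$ between two independent uniform nodes of $B$. Say that $W$ \emph{survives} if it lies in $Y_{t+1}$. By the choice of $t$, it survives with probability at least $0.99$. Since $|B|^2>|X|^2/4$, inequality~\eqref{eq:load} gives
\begin{equation}\label{eq:hit}
\Pr[x\in W]\le4(R+1)\tau\qquad\text{for every }x\in Y_{t+1}.
\end{equation}

\paragraph{From routes in $G^+$ to connected sets in $G$.}
The \emph{territory} of a route is $T(W)=\bigcup_{x\in W}V(T_x)$. It contains the nodes of $W$. It is connected in $G$, because by (C1) the trees of two consecutive nodes are nested or joined by an edge of $G$. Two routes \emph{clash} if both survive and their territories intersect.

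Let $W'$ be an independent copy of $W$. If they clash, then by (C2) one of them contains a node of $Y_{t+1}$ that belongs to $\anc(x)$ for some node $x$ of the other. For a fixed route, these sets $\anc(x)$ contain at most $\Lambda(R+1)$ nodes in total. By~\eqref{eq:hit},
\begin{equation}\label{eq:clash}
\Pr[W\text{ and }W'\text{ clash}]\le2\cdot\Lambda(R+1)\cdot4(R+1)\tau=\frac1{10q^2}.
\end{equation}

\paragraph{Routing a subdivided clique.}
Draw independent uniform nodes $x_i\in B$ for $i\in[q]$, and $y_{ij}\in B$ for all ordered pairs of distinct $i,j\in[q]$. For each unordered pair $\{i,j\}$, draw three uniformly random routes in $Y_t$, independently given their endpoints:
\[
W_{ij}\text{ from }x_i\text{ to }y_{ij},\qquad
W_{ji}\text{ from }x_j\text{ to }y_{ji},\qquad
Q_{\{i,j\}}\text{ from }y_{ij}\text{ to }y_{ji}.
\]
There are fewer than $3q^2/2$ routes, each distributed as $W$. Call two routes \emph{unrelated} if they share no endpoint variable. Unrelated routes are independent.

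A pair $\{i,j\}$ is \emph{good} if its three routes survive and none of them clashes with a route unrelated to it. By~\eqref{eq:clash}, a pair fails to be good with probability at most
\[
3\cdot\frac1{100}+3\cdot\frac{3q^2}2\cdot\frac1{10q^2}<\frac12.
\]
Fix an outcome with at least $q(q-1)/4$ good pairs. Among the routes of good pairs, unrelated ones have disjoint territories.

\paragraph{The minor.}
For each $i$ that lies in a good pair, let $U_i$ be the union of $T(W_{ij})$ over all good pairs $\{i,j\}$. This set is connected in $G$, since each of these territories contains $x_i$. The sets $U_i$ are pairwise disjoint, since $W_{ij}$ and $W_{i'j'}$ are unrelated when $i\ne i'$.

For a good pair $\{i,j\}$, the route $Q_{\{i,j\}}$ is unrelated to all other routes except $W_{ij}$ and $W_{ji}$. So its territory avoids every $U_{i'}$ with $i'\notin\{i,j\}$, as well as the territory of $Q_{\{i',j'\}}$ for every other good pair. It is connected, and it contains $y_{ij}\in U_i$ and $y_{ji}\in U_j$. It therefore contains a path from $U_i$ to $U_j$ whose internal nodes avoid all the sets $U_{i'}$.

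These paths are pairwise disjoint. Contracting each $U_i$ to a node and each path to an edge gives a simple minor with at most $q$ nodes and at least $q(q-1)/4$ edges. Its density is at least $(q-1)/4>\delta$, a contradiction.
\end{proof}

\subsection{Short-Hop Cycles}\label{sec:short}

We form pieces with the decomposition of Miller, Peng, and Xu. In it, each node draws a random shift, truncated at $O(\beta^{-1}\log n)$, and joins the center with the smallest shifted distance.

\begin{proposition}[Low-diameter decomposition~\cite{MPX13}]\label{prop:mpx}
Let $1/n\le\beta\le1/2$. An unweighted graph on at most $n$ nodes can be randomly partitioned into clusters whose induced subgraphs have diameter $O(\beta^{-1}\log n)$, so that each edge joins different clusters with probability $O(\beta)$. The partition is computed in $O(\beta^{-1}\log n)$ iterations, in each of which every node takes a minimum over its neighbors.
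\end{proposition}

Choose $\beta\in\Theta(1/(\ell\Lambda))$ so that each edge is cut with probability at most $1/(2\ell\Lambda)$. Let $R\in O(\log^3n)$ be the resulting bound on the diameter.

\paragraph{The short-hop trial.}
Construct $G^+$ and put $H_1=G^+$. For $i=1,\dots,\Lambda$, do the following.
\begin{enumerate}
\item Partition $H_i$ into pieces using Proposition~\ref{prop:mpx}.
\item In each piece $X$, select the hubs and search from each hub $z$ within $G^+[X]$. The lightest odd walk found from $z$ back to $z$, if there is one, is a candidate.
\item Let $H_{i+1}$ be the disjoint union of the graphs $G^+[X\setminus Z(X)]$.
\end{enumerate}

\begin{lemma}[Short-hop cycles]\label{lem:short}
A short-hop trial uses $\tilde O(1)$ forest operations and $\tilde O(1)$ steps of width $\tilde O(\delta^2)$. If $C^\star$ has at most $h$ edges and $\OPT\le d\le2\OPT$, it produces a candidate of weight $\OPT$ with probability at least $1/4-o(1)$.
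\end{lemma}

\begin{proof}
The cost follows from Lemma~\ref{lem:select} and Proposition~\ref{prop:mpx}.

With probability $1/2-o(1)$, the cycle $C^\star$ is odd and the conclusions of Lemma~\ref{lem:filter} hold for $P=C^\star$. Then $G^+$ contains an odd closed walk $W^\star$ of weight $\OPT$ with at most $\ell$ edges. Whenever $W^\star$ lies in $H_i$, the $i$th partition cuts it with conditional probability at most $1/(2\Lambda)$. So with probability at least $1/2$, this happens at no level.

With high probability, the guarantees of Lemma~\ref{lem:select} hold for all pieces. Each piece of level $i+1$ lies in $X\setminus Z(X)$ for some piece $X$ of level $i$. By Proposition~\ref{prop:halve}, pieces of level $i$ have at most $n/2^{i-1}$ nodes. A single node of $H_{\Lambda+1}$ would be a piece of size at most $n/2^\Lambda<1$, so $H_{\Lambda+1}$ is empty.

Suppose all these events occur, and let $i\le\Lambda$ be the last level such that $W^\star$ lies in $H_i$. The walk is not cut, so it lies in one piece $X$. It does not lie in $H_{i+1}$, so it passes through a hub $z$ of $X$. The search from $z$ then finds an odd closed walk of weight at most $\OPT$, and no odd closed walk is lighter.
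\end{proof}

\subsection{Consequences for Minor-Free Networks and Parallel Computation}\label{sec:conseq}

\begin{proof}[Proof of Theorems~\ref{thm:minorfree} and~\ref{thm:par}]
Run the short-hop trials with $h=n$, so that the condition on $C^\star$ in Lemma~\ref{lem:short} always holds. With high probability, the lightest candidate has weight $\OPT$, and Lemma~\ref{lem:recover} turns it into a minimum weight cycle.

In total, we use $\tilde O(1)$ forest operations and $\tilde O(1)$ steps of width $\tilde O(\delta^2)$. By Proposition~\ref{prop:forest} and Lemma~\ref{lem:step}, they take $\tilde O(\delta^3D)$ rounds, or $\tilde O(\delta^2m)$ work and $\tilde O(1)$ depth.
\end{proof}

\section{Reaching the Optimal Round Complexity}\label{sec:long}

In this section, we prove Theorem~\ref{thm:ub}. Set
\[
h=\left\lceil\sqrt n\,\delta^{\frac1{k+1}}\right\rceil\le n.
\]
Lemma~\ref{lem:short} covers the case where $C^\star$ has at most $h$ edges. Section~\ref{sec:links} describes a \emph{long-hop trial} for the other case, and Section~\ref{sec:longproof} analyzes it.

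\subsection{Skeleton Nodes and Links}\label{sec:links}

Put each node in the \emph{skeleton} $S$ independently with probability $12\ln n/h$. The trial aborts unless $1\le|S|\le24(n/h)\ln n$.

Let $r(v)$ be the least weight of a path with at most $h$ edges from $S$ to $v$. These values are computed exactly by $h$ rounds of Bellman--Ford in $G$. Each $v\notin S$ with $r(v)<\infty$ chooses as its parent a neighbor $u$ with $r(u)+w(u,v)\le r(v)$. Its predecessor on an optimal path is such a neighbor.

Since $r$ strictly decreases toward parents, the parent edges form a forest $F'$. The nodes with finite $r$ form $|S|$ trees, each rooted at a skeleton node. The tree path from $v$ to its root has weight at most $r(v)$.

\begin{definition}[Link]
A link is an edge $\{u,v\}$ of $G$ outside $F'$ with $r(u),r(v)<\infty$. Its cost is $r(u)+w(u,v)+r(v)$.
\end{definition}

Let $M=\lfloor c_k\delta^{2/(k+1)}|S|\rfloor+1$, with $c_k$ from Proposition~\ref{prop:ko}. Let $\mathcal L$ consist of the $M$ cheapest links, with ties broken by identifiers, or of all links if there are fewer than $M$.

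\begin{lemma}[Many cheap links close a light cycle]\label{lem:links}
If some link of cost at most $\OPT/2$ is not in $\mathcal L$, then $F'\cup\mathcal L$ contains a cycle of weight at most $k\cdot\OPT$.
\end{lemma}

\begin{proof}
In this case, $\mathcal L$ has $M$ links, each of cost at most $\OPT/2$. Contracting the $|S|$ trees turns $\mathcal L$ into a multigraph on $|S|$ nodes. This multigraph has a cycle with at most $2k$ edges, where loops and parallel pairs count as cycles. Otherwise it would be a simple minor of $G$ that violates Proposition~\ref{prop:ko}.

Join consecutive links of this cycle by the path in their common tree. These trees are distinct, so the result is a cycle of $G$. A tree path between $u$ and $v$ has weight at most $r(u)+r(v)$. Hence the weight of the cycle is at most the total cost of its links, which is at most $2k\cdot\OPT/2$.
\end{proof}

\paragraph{The summary graph.}
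Call the skeleton nodes and the endpoints of links in $\mathcal L$ \emph{terminals}. Compute the centroid decomposition of $F'$. Let $J$ be the multigraph formed by $\mathcal L$ and, for each terminal $v$, the at most $\Lambda$ centroid edges from $v$ to its ancestors in this decomposition. We broadcast $S$ and $J$, including weights and parities.

By (C3), every path of $F'$ between two terminals is the expansion of a walk in $J$. The same then holds for every cycle in $F'\cup\mathcal L$, and for every path in $F'\cup\mathcal L$ between skeleton nodes.

\paragraph{Candidates.}
The trial also constructs $F$ and $G^+$ as in Section~\ref{sec:forest}, independently of $S$, and searches in $G^+$ from every skeleton node. There are two types of candidates.
\begin{enumerate}
\item The lightest odd closed walk in $J$.
\item For $a,b\in S$ and each parity, the $a$-$b$ walk of that parity found by the search from $a$, followed by the lightest $b$-$a$ walk of the opposite parity in $J$.
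\end{enumerate}
Every node can compute the first candidate locally, and $b$ can compute the weights of the candidates of the second type.

\subsection{Long-Hop Cycles}\label{sec:longproof}

\begin{lemma}[Long-hop cycles]\label{lem:long}
A long-hop trial takes $\tilde O(h+D)$ rounds. If $C^\star$ has more than $h$ edges and $\OPT\le d\le2\OPT$, it produces a candidate of weight at most $k\cdot\OPT$ with probability at least $1/2-o(1)$.
\end{lemma}

\begin{proof}
We have $|S|\le M\in\tilde O(\delta^{2/(k+1)}n/h)\subseteq\tilde O(h)$. Computing $F'$ takes $O(h)$ rounds, and the forest operations take $\tilde O(\sqrt n+D)$ rounds. Selecting $\mathcal L$ and broadcasting $S$ and $J$ take $\tilde O(M+D)$ rounds. The searches take $\tilde O(|S|+h)$ rounds by Lemma~\ref{lem:step}. This proves the round bound.

With probability $1-o(1)$, the size test on $S$ passes and every $\lfloor h/2\rfloor$ consecutive nodes of $C^\star$ include a skeleton node. Fix such an $S$, which also fixes $F'$ and $\mathcal L$. The skeleton nodes split $C^\star$ into at least two \emph{segments}, each a path with at most $h$ edges. Let $P$ be a heaviest segment, and let $a,b$ be its endpoints. With probability $1-o(1)$, the conclusions of Lemma~\ref{lem:filter} hold for $P$. None of this depends on the parity bits.

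\paragraph{Case 1: some link of cost at most $\OPT/2$ is not in $\mathcal L$.}
Fix a cycle given by Lemma~\ref{lem:links}. It is the expansion of a closed walk in $J$, and it is odd with probability $1/2$. When it is odd, the first candidate has weight at most $k\cdot\OPT$.

\paragraph{Case 2: every link of cost at most $\OPT/2$ is in $\mathcal L$.}
Every segment $P'\ne P$ has weight at most $\OPT/2$. Let $\{u,v\}$ be an edge of $P'$. Removing it splits $P'$ into paths from $S$ to $u$ and from $S$ to $v$, each with at most $h$ edges. Therefore
\[
r(u)+w(u,v)+r(v)\le w(P')\le\OPT/2,
\]
and the edge lies in $F'\cup\mathcal L$.

So the $b$-$a$ path that complements $P$ in $C^\star$ is the expansion of a walk in $J$. The segment $P$ is the expansion of a walk in $G^+$ with at most $\ell$ edges. With probability $1/2$, the cycle $C^\star$ is odd, so these two walks have opposite parities. Some candidate of the second type then has weight at most $\OPT$.
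\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ub}]
Run both kinds of trials with the value of $h$ above. By Lemmas~\ref{lem:short} and~\ref{lem:long}, the lightest candidate has weight at most $k\cdot\OPT$ with high probability. Its part in $G^+$ is traced back and announced. Its part in $J$ is recomputed by all nodes from its endpoints and parity, with a common tie-breaking rule. Lemma~\ref{lem:recover} then outputs the cycle.

By Proposition~\ref{prop:forest} and Lemma~\ref{lem:step}, a short-hop trial takes $\tilde O(\delta^2+h+\sqrt n+D)$ rounds. A long-hop trial takes $\tilde O(h+D)$ rounds. There are $O(\log^2n)$ trials and $h\ge\sqrt n$, which gives the stated bound. Finally, $\delta^2\le\sqrt n\,\delta^{1/(k+1)}$ is equivalent to $\delta\le n^{\frac{k+1}{4k+2}}$.
\end{proof}

\section{Lower Bound}

In this section, we prove Theorem~\ref{thm:lb}. Section~\ref{sec:graphs} constructs the hard graphs, Section~\ref{sec:density} bounds their minor density, and Section~\ref{sec:disj} gives the reduction from set-disjointness.

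\subsection{A Chain of Two-Copy Constructions}\label{sec:graphs}

Let $2\le s\le\gamma$ and $t\ge1$ be integers. Let $H$ be a bipartite graph with $\gamma$ nodes on each side, exactly $\gamma s$ edges, and no cycle of at most $2k$ edges. Let $H^t$ consist of $t$ disjoint copies of $H$. Number its $\alpha=2\gamma t$ nodes by $1,\dots,\alpha$, so that each copy occupies an interval. Put
\[
L=s\alpha+1,\qquad \omega=\lceil(k+1)L/\epsilon\rceil.
\]
For sets $x,y\subseteq E(H^t)$, the graph $\mathcal G(x,y)$ has the following parts.
\begin{description}
\item[Rows.] For each $i\in[\alpha]$, there is a path $v_{i,0},\dots,v_{i,L}$ with edges of weight $1$.
\item[Input edges.] For each $\{i,i'\}\in x$, there is an edge $\{v_{i,0},v_{i',0}\}$. For each $\{i,i'\}\in y$, there is an edge $\{v_{i,L},v_{i',L}\}$. These edges have weight $\omega$.
\item[Columns.] For each $j\in[s]$, there is a new node $z_j$ and a path $z_j,v_{1,j\alpha},v_{2,j\alpha},\dots,v_{\alpha,j\alpha}$.
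\item[Top path.] There is a path $z_1,\dots,z_s$. Any number of padding leaves may be attached to $z_1$.
\end{description}
The edges in the last two parts have weight $(2k+2)\omega$. Without padding, there are $\alpha(L+1)+s\le2s\alpha^2$ nodes. Every node is within $3\alpha$ hops of $z_1$, so $D\le6\alpha$.

\begin{lemma}[Approximation gap]\label{lem:gap}
If $x\cap y\ne\emptyset$, then $(k+1-\epsilon)\OPT<(2k+2)\omega$. If $x\cap y=\emptyset$, then $\OPT\ge(2k+2)\omega$.
\end{lemma}

\begin{proof}
A common element of $x$ and $y$ gives a cycle with two input edges and two rows, of weight $2\omega+2L$. Since $\epsilon\omega\ge(k+1)L$, we have $(k+1-\epsilon)(2\omega+2L)<(2k+2)\omega$.

Now suppose $x\cap y=\emptyset$. It suffices to consider cycles made of row edges and input edges. Such a cycle has at least one input edge, and distinct input edges come from distinct edges of $H^t$. Contracting the rows thus gives a nonempty closed trail in $H^t$. Since $H^t$ is bipartite and has no cycle of at most $2k$ edges, the trail has at least $2k+2$ edges.
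\end{proof}

\subsection{Bounding the Minor Density}\label{sec:density}

\begin{lemma}[Minor density of the construction]\label{lem:density}
For all $x$ and $y$, we have $\delta(\mathcal G(x,y))\le5\sqrt{\gamma s}$.
\end{lemma}

\begin{proof}
Let block $\mathcal G_0$ be the top path with its padding. For $i\in[t]$, let block $\mathcal G_i$ be the subgraph induced by the rows of the $i$th copy of $H$. Consecutive blocks are joined by $s$ column edges, and there are no other edges between blocks.

Each block is a forest plus at most $\mu=4\gamma s$ edges, since it has at most $2\gamma s$ input edges and at most $2\gamma s$ column edges. This property passes to minors. An $N$-node simple minor of a block therefore has density at most $\min\{1+\mu/N,\ N/2\}\le1+\sqrt\mu$.

Consider a simple minor of $\mathcal G(x,y)$, given by $N$ disjoint connected branch sets. The \emph{index} of a branch set is the least $i$ such that it meets $\mathcal G_i$. Take an edge $\{U,U'\}$ of the minor, where $U'$ has index $i$ and $U$ has index at most $i$. There are three cases.
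\begin{enumerate}
\item The index of $U$ is less than $i$. Then $U$ contains the endpoint in $\mathcal G_{i-1}$ of an edge between $\mathcal G_{i-1}$ and $\mathcal G_i$. Indeed, either $U$ contains such an edge, or the edge joining $U$ to $U'$ is one. For each $U'$ there are at most $s$ choices of $U$, so this case accounts for at most $sN$ edges.
\item Both have index $i$, and one of them meets $\mathcal G_{i+1}$. At most $s$ branch sets meet both $\mathcal G_i$ and $\mathcal G_{i+1}$. Charging the edge to its other endpoint shows that this case accounts for at most $sN$ edges.
\item Both lie inside $\mathcal G_i$. The branch sets inside one block form a minor of that block, so this case accounts for at most $(1+\sqrt\mu)N$ edges.
\end{enumerate}
The density is at most $2s+1+2\sqrt{\gamma s}\le5\sqrt{\gamma s}$, as $s\le\gamma$.
\end{proof}

\subsection{The Reduction from Set-Disjointness}\label{sec:disj}

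Suppose Alice and Bob hold subsets of a $b$-element universe. Deciding whether the subsets are disjoint, with error at most $1/3$, takes $\Omega(b)$ bits of communication, even with public randomness~\cite{Raz92}.

\begin{lemma}[Simulation]\label{lem:sim}
Suppose an algorithm solves $(k+1-\epsilon)$-$\apxMWC$ in $T$ rounds, with probability at least $2/3$, on each of the graphs $\mathcal G(x,y)$ padded to $n$ nodes. Then $T\in\Omega(s\alpha/\log n)$.
\end{lemma}

\begin{proof}
We may assume $T<L/2$. Give $v_{i,j}$ position $j$, give $z_j$ position $j\alpha$, and give the padding leaves the position of $z_1$. Only edges of the top path join nodes whose positions differ by more than one.

Alice holds $x$, Bob holds $y$, and the random bits of the nodes are public. For $j=0,\dots,T$, they maintain the following invariant. Alice knows the state after round $j$ of every node with position at most $L-1-j$, and Bob knows it for every node with position at least $j+1$. This holds for $j=0$, since $x$ affects only position $0$ and $y$ affects only position $L$.

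To simulate round $j+1\le T$, Alice lacks only the messages sent from positions at least $L-j$ to positions at most $L-2-j$. Such a message uses an edge of the top path whose endpoints lie strictly on opposite sides of position $L-1-j$. There is at most one such edge. Bob knows the state of the sender because $L-j\ge j+1$, so he can send the message to Alice. Symmetrically, Alice sends at most one message to Bob.

After $O(T\log n)$ bits of communication, Alice knows the output of $v_{1,0}$, which includes the weight of the returned cycle. By Lemma~\ref{lem:gap}, comparing it with $(2k+2)\omega$ decides disjointness. The universe has $\gamma st=s\alpha/2$ elements, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
With $c$ from Conjecture~\ref{conj}, set
\[
\gamma=\left\lfloor(\delta/5)^{\frac{2k}{k+1}}\right\rfloor,\qquad
s=\left\lfloor c\gamma^{1/k}\right\rfloor,\qquad
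t=\left\lfloor\sqrt{n/(8s\gamma^2)}\right\rfloor.
\]
If $\delta_0$ is large enough, then $2\le s\le\gamma$ and $s\in\Theta(\delta^{2/(k+1)})$. The conjecture provides $H$, after deleting surplus edges. The upper bound on $\delta$ gives
\[
s\gamma^2\le(\delta/5)^{\frac{4k+2}{k+1}}\le n/125,
\]
so $t\ge1$ and $\alpha=2\gamma t\in\Theta(\sqrt{n/s})$. Since $2s\alpha^2\le n$, we can pad the graphs to exactly $n$ nodes.

By Lemma~\ref{lem:density}, their minor density is at most $5\sqrt{\gamma s}\le\delta$. Their weights are polynomially bounded because $1/\epsilon$ is. Their diameter is $O(\alpha)=O(\sqrt n/\delta^{1/(k+1)})$. Lemma~\ref{lem:sim} now gives the lower bound
\[
\Omega\left(\sqrt{ns}/\log n\right)=\Omega\left(\sqrt n\,\delta^{\frac1{k+1}}/\log n\right).\qedhere
\]
\end{proof}

\section{Conclusions and Open Problems}

In undirected weighted networks, $\MWC$ is harder than $\tilde O(\sqrt n+D)$ only in the presence of dense minors. For ratio $k$ and $\delta\le n^{\frac{k+1}{4k+2}}$, the overhead on $\sqrt n$ is $\tilde O(\delta^{1/(k+1)})$, and this is tight whenever the girth conjecture holds for $k$. We close with three questions.

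\paragraph{Exact computation above $n^{1/3}$.}
For $\delta>n^{1/3}$, the term $\delta^2$ dominates our exact algorithm, and we have no matching lower bound. A graph with $O(n)$ edges has minor density $O(\sqrt n)$. Replacing $\delta^2$ by $\delta^{2-\Omega(1)}$ would therefore give an exact $\tilde O(n^{1-\Omega(1)}+D)$-round algorithm for all sparse weighted networks. Is this possible?

\paragraph{Small diameter.}
Theorem~\ref{thm:minorfree} gives $\tilde O(\delta^3D)$ rounds, while Theorem~\ref{thm:lb} with $k=1$ gives instances that need $\tilde\Omega(\delta D)$ rounds. What is the right dependence on $\delta$ when the bound may depend only polylogarithmically on $n$?

\paragraph{Directed graphs.}
Lemma~\ref{lem:filter} relies on the uniqueness of paths of weight below $\OPT/2$, which fails in directed graphs. Can directed $\MWC$ be solved in $\tilde O(D)$ rounds when the underlying network excludes a fixed minor?

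\end{document}
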